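\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\bias}{bias}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Optimal Exponent for Learning ReLU Networks\\ in Fixed Dimension Is $d/\log d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the Exponential Time Hypothesis, training even one ReLU neuron on $d$-dimensional data needs a running time whose exponent is linear in~$d$. We determine how much of this barrier remains when the learner may return a larger network than the one it competes with. For inputs of bounded precision, arbitrary distributions and labels, and every $\ell^p$-loss with $0<p<\infty$, we compete with the best network on $k$ neurons, of any architecture, with exponent $O(d/\log d)$ independent of~$k$. With only polynomially many examples, a network of constant depth already brings the exponent below any fixed fraction of~$d$. We also prove a matching lower bound that holds for one neuron and for arbitrary predictors: an exponent $o(d/\log d)$ would give subexponential quantum algorithms for worst-case lattice problems. The same tight bound holds for halfspaces on a grid and for Lipschitz networks on real inputs.
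\end{abstract}

\section{Introduction}

Low-dimensional data makes neural network training tractable only in a weak sense. Froese, Hertrich, and Niedermeier~\cite{FHN} proved that fitting one ReLU neuron optimally to $n$ points in $\R^d$ is impossible in $\rho(d)\,n^{o(d)}$ time, unless the Exponential Time Hypothesis (ETH) fails. They observed that their hardness extends to \emph{proper} learning, where the output must again be a single neuron. In applications, however, one trains a large network and only asks that it predicts as well as the best small one. Does this freedom make the problem fixed-parameter tractable, or is brute force still the best possible? We show that, under a standard lattice assumption, neither is the case: the freedom is worth a factor $\Theta(\log d)$ in the exponent.

Let $[t]_+\coloneqq\max(0,t)$. A \emph{ReLU network} is a sequence of neurons, each of which applies $[\cdot]_+$ to an affine function of the input and of earlier neurons. Its output is an affine function of the input and all neurons. Weights are arbitrary reals. Inputs come from the grid $X=X_\sigma\coloneqq\{0,\dots,\sigma-1\}^d$. We fix a rational $p\in\left]0,\infty\right[$. For a distribution $\D$ on $X\times[-1,1]$, let
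\[
L_\D(h)\coloneqq\E_{(x,y)\sim\D}\,|h(x)-y|^p,
\]
and let $\opt_k(\D)$ be the infimum of $L_\D$ over all networks with $k$ neurons. We study the following agnostic learning problem.

\begin{center}
\begin{minipage}{0.95\linewidth}
$k$-\textsc{Learn}($\ell^p$)\\[2pt]
\begin{tabular}{p{0.09\linewidth}p{0.83\linewidth}}
\textbf{Input:} & Integers $d,\sigma\ge2$, an accuracy $\eps\in\left]0,1\right[$, and access to independent examples from an arbitrary distribution $\D$ on $X\times[-1,1]$.\\
\textbf{Task:} & With probability at least $2/3$, output a circuit computing a function $h\colon X\to\mathbb{Q}$ with $L_\D(h)\le\opt_k(\D)+\eps$.
\end{tabular}
\end{minipage}
\end{center}

Labels are read bit by bit. An algorithm has \emph{exponent} $\nu(d)$ if it runs in time $\rho(d,k)\,(\sigma/\eps)^{\nu(d)}$ for some function~$\rho$. Thus $\sigma/\eps$ takes the role that $n$ has in training, and fixed-parameter tractability means a bounded exponent. A lookup table achieves exponent $O(d)$.

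\paragraph*{Related Work.}
Exact training of two-layer networks is possible with exponent $O(dk)$ for convex~\cite{ABMM} and concave~\cite{FHN} losses. Further lower bounds for training appear in~\cite{GKMR,FH}. They all restrict the output network. Goel et al.~\cite{GKKT} learn a norm-bounded neuron improperly in time polynomial in $d$ and exponential in $1/\eps$, which is the opposite regime to ours. Bach~\cite{Bach} showed that norm-bounded two-layer networks of any width generalize well and asked how efficiently they can be learned.

Our algorithm builds on the elimination method of Blum, Kalai, and Wasserman~\cite{BKW}, which Kalai, Mansour, and Verbin~\cite{KMV} turned into a distribution-free agnostic learner for parities. The closest algorithmic work is the recent preprint~\cite{Comp}. It uses elimination and agnostic boosting to learn compositions of halfspaces in time subexponential in the dimension; see also Alman, Patel, and Servedio~\cite{APS} for the noiseless case. We claim no novelty for applying elimination to functions of halfspaces. Our subject is the exponent of the precision for fixed~$d$, its dependence on the number of examples, and its optimality. To save examples, we combine Lyubashevsky's idea of adding up examples~\cite{Lyu}, devised for uniformly random inputs, with the connection between learning and refutation~\cite{Vad,KL}.

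Lattice-based lower bounds for improper agnostic learning of halfspaces and ReLUs are due to Tiegel~\cite{Tie} and Diakonikolas, Kane, and Ren~\cite{DKR}. There the data dimension grows with the rank of the lattice, so these bounds do not address running times with an arbitrary factor $\rho(d)$. Our reduction follows the framework of Regev~\cite{Reg}, run in exponential time as in~\cite{ABB}, and trades dimension for precision as in~\cite{BLPRS}. A precedent for our tight bound is the lattice-based lower bound for average-case $k$-SUM of Brakerski, Stephens-Davidowitz, and Vaikuntanathan~\cite{BSV}.

\paragraph*{Our Contributions.}
First, we prove that every learner for a single neuron needs exponent $\Omega(d/\log d)$, whatever predictor it returns and whatever the function $\rho$ is (Theorem~\ref{thm:hard}). The assumption is the exponential quantum hardness of a worst-case lattice problem. Proper learners and statistical query learners cannot even reach exponent $o(d)$ (Proposition~\ref{prop:restricted}).

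Second, we give a family of algorithms for all architectures (Theorem~\ref{thm:alg}). For $1\le r\le\frac12\log_2d$, we output a ReLU network of depth $O(r)$, with exponent $O(d/r)$ for the running time and exponent $O(r2^r)$ for the number of examples. Taking $r=\Theta(\log d)$ matches the lower bound. Taking $r$ constant shows that the gain over proper learning does not depend on an enormous data set. Table~\ref{tab} summarizes these results, and Corollary~\ref{cor} transfers them to real inputs, to halfspaces, and to networks of unbounded width.

\begin{table}[t]
\centering
\caption{The exponent of $\sigma/\eps$ in the running time. All lower bounds hold for $k=1$. The constant $\delta>0$ is arbitrary and $d$ is large.}\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
Learner & Hardness & Algorithm\\
\midrule
proper & no $o(d)$, ETH (Prop.~\ref{prop:restricted}) & --\\
statistical queries & $\Omega(d)$ (Prop.~\ref{prop:restricted}) & $O(d)$ (lookup table)\\
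polynomially many examples & $\Omega(d/\log d)$, lattices (Thm.~\ref{thm:hard}) & $\delta d$ (Thm.~\ref{thm:alg})\\
unrestricted & $\Omega(d/\log d)$, lattices (Thm.~\ref{thm:hard}) & $O(d/\log d)$ (Thm.~\ref{thm:alg})\\
\bottomrule
\end{tabular}
\end{table}

\paragraph*{Lattice Hypothesis.}
A lattice $\Lambda=\mathbf{B}\Z^N$ is given by an invertible rational matrix $\mathbf B$. Its dual is $\Lambda^*=\mathbf B^{-\top}\Z^N$, and $\lambda_1$ is the length of a shortest nonzero vector of $\Lambda$. The problem $\gamma$-\textsc{GapSVP} is to distinguish $\lambda_1\le1$ from $\lambda_1>\gamma$. The problem $\alpha$-\textsc{BDD} is to find the lattice vector closest to a target whose distance from $\Lambda$ is at most $\alpha\lambda_1$. For $\gamma>2\sqrt{N/\log N}$, there is a randomized polynomial-time reduction from $\gamma$-\textsc{GapSVP} to $(\gamma^{-1}\sqrt{N/\log N})$-\textsc{BDD} that preserves $N$~\cite{LM}.

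The \emph{Lattice Hypothesis} says that, for some $c>0$, no quantum algorithm solves $\sqrt N$-\textsc{GapSVP} in time $2^{cN}$ times a polynomial in the input length. Lattice cryptography commonly assumes this even for larger polynomial approximation factors. Recent algorithms~\cite{Hhan,GHH} have improved the constant in the exponent but remain exponential.

\paragraph*{Notation.}
We write $[n]\coloneqq\{1,\dots,n\}$ and $\chi(t)\coloneqq\exp(2\pi\mathrm{i}t)$. For $\xi\in\R^d$, the function $\chi_\xi(x)\coloneqq\chi(\ip{\xi}{x})$ is a \emph{character}. For a distribution $\mathcal E$ of pairs $(x,u)\in X\times\{-1,1\}$, let
\[
\bias(\mathcal E)\coloneqq\max_{\xi\in[0,1]^d}\big|\E[u\,\chi_\xi(x)]\big|.
\]
Constants hidden in $O(\cdot)$ depend only on~$p$.

\section{Lattice Hardness of Learning a Single ReLU in Fixed Dimension}

In this section we prove the lower bounds. A \emph{small neuron} is a function $x\mapsto\pm[\ip wx+b]_+$ with $\sigma\|w\|_1+|b|\le1$.

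\begin{theorem}\label{thm:hard}
Under the Lattice Hypothesis, every algorithm for $1$-\textsc{Learn}($\ell^p$) has exponent $\Omega(d/\log d)$, even if it only has to compete with small neurons.

More precisely, if such an algorithm has exponent $\nu$ with $\liminf_{d\to\infty}\nu(d)\log(d)/d=0$, then for every $\delta>0$ there is a constant $\alpha>0$ such that $\alpha$-\textsc{BDD} is solvable in quantum time $2^{\delta N}$ times a polynomial in the input length.
\end{theorem}

The usual reductions produce noisy linear equations modulo $q=N^{\Theta(1)}$. Such an equation has $\Theta(N\log N)$ bits. If we pack it into a constant number of coordinates, then even time $\poly(\sigma)$ is too slow to be useful. We therefore work with the \emph{constant} modulus $q=d$. The noise then leaves a signal of only $\exp(-O(N/d^2))$, but this is still at least $1/\poly(\sigma)$, so an agnostic learner must detect it.

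We first show that a biased character forces the learner to correlate with the labels.

\begin{lemma}\label{lem:neuron}
There are an integer $C$ and a polynomial-time computable function $\phi\colon\R\to[-1,1]$, both depending only on $p$, with the following property. Let $d\le\sigma$ and $\eps=\sigma^{-C}$, and let $(x,u)$ have a distribution with bias at least $\sigma^{-2}$. Let $\D$ be the distribution of $(x,uU)$, where $U$ is uniform on $[0,1]$ and independent of $(x,u)$. If $L_\D(h)\le L_\D(f)+\eps$ for all small neurons $f$, then $\E[u\,\phi(h(x))]\ge2^{-p}\eps$.
\end{lemma}

\begin{proof}
For $z\in[-1,1]$, integration gives $\E_U|z-uU|^p=S(z)-uA(z)$, where $S$ is even, $A$ is odd, and for $z\ge0$
\[
S(z)=\frac{(1+z)^{p+1}+(1-z)^{p+1}}{2(p+1)},\qquad
A(z)=\frac{(1+z)^{p+1}-(1-z)^{p+1}-2z^{p+1}}{2(p+1)}.
\]
We have $S(z)\ge S(0)$ and $|A(z)|\le2^p$. With $p'\coloneqq\min(p,1)$, Taylor expansion gives a constant $C'\ge1$ such that
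\begin{equation}\label{eq:taylor}
S(z)-uA(z)\le S(0)-uz+C'|z|^{1+p'}\qquad\text{for all }z\in[-1,1].
\end{equation}

Let $\xi\in[0,1]^d$ attain the bias and put $T\coloneqq d\sigma\le\sigma^2$. For $t=\ip\xi x\in[0,T]$,
\[
\chi(t)=1+2\pi\mathrm{i}\,[t]_+-4\pi^2\int_0^T\chi(b)\,[t-b]_+\,\mathrm db.
\]
This writes $\chi_\xi$ as a combination of the functions $1$ and $[\ip\xi x-b]_+/T$, $b\in[0,T]$, with total absolute weight at most $50T^2$. One of these functions $g\colon X\to[0,1]$ therefore satisfies $|\E[ug(x)]|\ge\gamma\coloneqq\sigma^{-6}/50$. Let $\lambda\coloneqq(\gamma/(2C'))^{1/p'}\le1/2$. Then $\pm\lambda g$ are small neurons, and by~\eqref{eq:taylor} one of them has loss at most $S(0)-\lambda\gamma/2$. This is at most $S(0)-2\eps$ if $C$ is large enough.

Hence $L_\D(h)\le S(0)-\eps$. Write $\bar z$ for $z$ clipped to $[-1,1]$. Clipping does not increase the loss, and $S\ge S(0)$, so $\E[uA(\overline{h(x)})]\ge\eps$. We take $\phi(z)\coloneqq2^{-p}A(\bar z)$.
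\end{proof}

We need three facts about lattices. For $\Delta>0$, let $P_\Delta$ be the distribution on $\Lambda^*$ with probabilities proportional to $\exp(-\pi\Delta^2\|v\|^2/(2N))$. In the notation of~\cite{Reg}, this is $D_{\Lambda^*,\sqrt{2N}/\Delta}$. Let $\Gamma(z)\coloneqq\exp(-2\pi N\|z\|^2/\Delta^2)$, extended to sets by summation. There is an absolute constant $c_0>0$ for which the following hold when $N$ is large.
\begin{enumerate}
\item[(F1)] For some $\Delta_0$ of polynomial bit length, computable from $\mathbf B$, and every $\Delta\le\Delta_0$, one can sample $P_\Delta$ in polynomial time within statistical distance $2^{-c_0N}$~\cite[Lemma~3.2]{Reg}.
\item[(F2)] Let $\Delta<\lambda_1/2$. Given an oracle that returns the closest vector of $\Lambda$ for every target within distance $\Delta$ of $\Lambda$, a polynomial-time quantum algorithm samples $P_{2\Delta}$ within statistical distance $2^{-c_0N}$~\cite[Lemma~3.14 and its proof]{Reg}.
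\item[(F3)] For every lattice $\Lambda'\subseteq\R^N$ and every $z$, the points of $\Lambda'+z$ of norm greater than $\Delta/\sqrt2$ have total $\Gamma$-weight at most $2\cdot4^{-N}\,\Gamma(\Lambda')$~\cite[Lemma~1.5]{Ban}.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The first statement follows from the second and the reduction of~\cite{LM}, because $1/\sqrt{\log N}$ is eventually smaller than any constant $\alpha$.

Fix $0<\delta<\min(c_0,1)/10$. For a constant $d\ge7$, set
\[
q\coloneqq d,\qquad\sigma\coloneqq q^{2\lceil N/d\rceil},\qquad\eps\coloneqq\sigma^{-C},\qquad\alpha\coloneqq1/(4q).
\]
The running time of our algorithm will be polynomial in the input length and in $(\sigma/\eps)^{\nu(d)+1}$, with a degree independent of $d$. Since $\log(\sigma/\eps)=O(N\log(d)/d)$ for $N\ge d$, we can choose $d$ such that the second contribution is at most $2^{\delta N}$ for large $N$. We may assume that the first contribution is at most $2^{\delta N}$ too. Otherwise the input has length $2^{\Omega(N)}$, and the $2^{O(N)}$-time algorithm for closest vectors~\cite{MV} runs in polynomial time. The total time is then at most $2^{2\delta N}$, which suffices as $\delta$ is arbitrary.

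The main step is the following.

\medskip\noindent\emph{Claim. Let $\Delta\le\lambda_1/(2q)$ and $t=\mathbf Bs+z$ with $s\in\Z^N$ and $\|z\|\le\Delta$. Given $t$ and samples from $P_\Delta$, a classical algorithm finds $s\bmod q$ with probability at least $0.6$.}

\medskip\noindent\emph{Producing examples.}
Draw $v\sim P_\Delta$ and let $a\coloneqq\mathbf B^\top v\bmod q\in\Z_q^N$. Draw $u\in\{-1,1\}$ with conditional mean $\cos(2\pi\ip tv/q)$. For $c\in\Z_q^N$, Poisson summation gives
\[
F(c)\coloneqq\E\big[\chi(\ip tv/q)\,\chi(-\ip ca/q)\big]=\frac{\Gamma\big(\Lambda+(t-\mathbf Bc)/q\big)}{\Gamma(\Lambda)}\ge0.
\]
From now on we identify $s$ with its residue in $\{0,\dots,q-1\}^N$. Pairing each lattice vector with its negative shows $\Gamma(\Lambda+z/q)\ge\Gamma(z/q)\Gamma(\Lambda)$. Thus
\begin{equation}\label{eq:signal}
\beta\coloneqq F(s)\ge\beta_0\coloneqq\exp(-2\pi N/q^2).
\end{equation}

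The cosets belonging to $c\ne s$ are disjoint subsets of $(\Lambda'\setminus\{0\})+z/q$, where $\Lambda'\coloneqq\Lambda/q$. Nonzero vectors of $\Lambda'$ have length at least $2\Delta$. Applying (F3) with shift $0$ gives $\Gamma(\Lambda')\le2$. Applying it with shift $z/q$, and using $\Gamma(\Lambda)\ge1$, gives
\begin{equation}\label{eq:rest}
\sum_{c\ne s}F(c)\le4^{1-N}.
\end{equation}
The same computation for $t=0$ shows that the nontrivial Fourier coefficients $\E[\chi(-\ip ca/q)]$ have absolute sum at most $4^{1-N}$. By Fourier inversion, for every $a_0$, the quantities $\Pr[a=a_0]$ and $\E[u\,\ind_{a=a_0}]$ are within $4^{1-N}q^{-N}$ of $q^{-N}$ and $q^{-N}\beta\cos(2\pi\ip s{a_0}/q)$, respectively. So $(a,u)$ is within statistical distance $4^{1-N}$ of the distribution given by
\begin{equation}\label{eq:ideal}
a\text{ uniform in }\Z_q^N,\qquad\E[u\mid a]=\beta\cos(2\pi\ip sa/q).
\end{equation}
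The learner draws at most $2^{2\delta N}$ examples. At a cost of $o(1)$ in the success probability, we may assume that they come from~\eqref{eq:ideal}.

\medskip\noindent\emph{Packing into $d$ coordinates.}
Split the $N$ positions into $d$ groups of size at most $\lceil N/d\rceil$, and let $M\coloneqq q^2$. Each group defines one coordinate of a point $x(a)\in X$ and one coordinate of a vector $\xi$. If the group contains the entries $a_0,\dots,a_{m-1}$ and $s_0,\dots,s_{m-1}$, all in $\{0,\dots,q-1\}$, then these coordinates are
\[
\sum_{j<m}a_jM^{m-1-j}\qquad\text{and}\qquad\frac1q\sum_{i<m}s_iM^{i-m+1}.
\]
Their product is $\sum_{i,j}s_ia_jM^{i-j}/q$, and the terms with $i>j$ are integers. Modulo $1$, the product thus equals $\sum_ja_j(s_j+\kappa_j)/q$, where $\kappa_j\coloneqq\sum_{i<j}s_iM^{i-j}\in[0,1/q]$. Put $K(\theta)\coloneqq\frac1q\sum_{b=0}^{q-1}\chi(b\theta/q)$. With $j$ now ranging over all $N$ positions, \eqref{eq:ideal} yields
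\[
\E[u\,\chi_\xi(x(a))]=\frac\beta2\Big(\prod_jK(\kappa_j)+\prod_jK(\kappa_j+2s_j)\Big).
\]

The summands of $K(\kappa_j)$ lie on an arc of length at most $2\pi/q$, so $|K(\kappa_j)|\ge\cos(\pi/q)$. By Parseval's identity, $\sum_{b\in\Z_q}|K(\kappa_j+b)|^2=1$. For $b\not\equiv0$ and $q\ge7$, this implies $|K(\kappa_j+b)|\le\sin(\pi/q)\le|K(\kappa_j)|/2$. Hence the second product either equals the first or has at most half its absolute value. Since $\xi$ matters only modulo $1$, the bias of $(x(a),u)$ is at least
\[
\frac{\beta_0}4\cos(\pi/q)^N\ge\frac14\exp(-17N/d^2)\ge\frac1{4\sigma}\ge\sigma^{-2}.
\]
Here we used $\cos\theta\ge\exp(-\theta^2)$ for $|\theta|\le1$, and $2d\ln d\ge17$.

\medskip\noindent\emph{Recovering the coefficients.}
Run the learner on the examples $(x(a),uU)$. If it succeeds with output $h$, then by Lemma~\ref{lem:neuron} the function $g(a)\coloneqq\phi(h(x(a)))$ satisfies
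\[
2^{-p}\eps\le\E[u\,g(a)]=\beta\operatorname{Re}\hat g(s)\le|\hat g(s)|,
\]
where $\hat g(c)\coloneqq\E[g(a)\chi(-\ip ca/q)]$ for uniform $a$.

We can evaluate $g$ wherever we like. The method of Kushilevitz and Mansour~\cite{KM} therefore computes, in time $\poly(N,q,1/\eps)$ with oracle $g$ and with probability $0.99$, a list containing every $c$ with $|\hat g(c)|\ge2^{-p}\eps$. It works over $\Z_q$ as it does over $\Z_2$. Indeed, for a prefix $c\in\Z_q^j$, the weight
\[
\sum_{c'}|\hat g(c,c')|^2=\E_{a,a',b}\big[g(a,b)\,g(a',b)\,\chi(-\ip c{a-a'}/q)\big]
\]
can be estimated by sampling, and only $O(\eps^{-2})$ prefixes of each length have weight $\Omega(\eps^2)$.

Finally, we estimate $F(c)$ within $\beta_0/4$ for each listed $c$, using $\poly(\sigma,N)$ fresh samples from $P_\Delta$. By~\eqref{eq:signal} and~\eqref{eq:rest}, this identifies $s$ with probability $0.99$. The Claim follows.

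\medskip\noindent\emph{Iterating.}
Repeat the algorithm of the Claim polynomially often and take the majority. By a union bound, with overwhelming probability one fixed choice of samples and coins is correct for all admissible targets up to any prescribed polynomial bit length.

This gives a deterministic decoder for distance $\Delta$, as in~\cite[Lemma~3.5]{Reg}. Once the residue $c$ is known, we replace $t$ by $(t-\mathbf Bc)/q$, which is $q$ times closer to $\Lambda$. After $N$ such steps, Babai's algorithm~\cite{Bab} finds the closest vector, and we substitute back. By (F2), the decoder in turn provides samples from $P_{2\Delta}$.

Start with a value $\Delta\le\min(\Delta_0,\lambda_1/(2q))$ of polynomial bit length, using (F1). Keep doubling $\Delta$ until it exceeds the length of a basis vector. This takes polynomially many stages, and each is stopped when it exceeds its time bound. All stages with $\Delta\le\lambda_1/(2q)$ succeed with probability $1-o(1)$, since the sampling errors add up to at most $2^{2\delta N-c_0N}$. The last of these stages has $\Delta>\alpha\lambda_1$. We run the decoder of every stage on the given \textsc{BDD} target and return the closest lattice vector found.
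\end{proof}

Two familiar kinds of learners face a higher barrier. Part~(a) below is the reduction of~\cite{FHN}, moved to a grid of polynomial size. Part~(b) is the standard orthogonality argument of Kearns~\cite{Kea}. A \emph{statistical query} returns the expectation of a given function $X\times[-1,1]\to[-1,1]$ up to an adversarial error $\tau$.

\begin{proposition}\label{prop:restricted}
\textup{(a)} Under randomized ETH, no learner that competes with and outputs functions $\pm[\ip wx+b]_+$ runs in time $\rho(d)(\sigma/\eps)^{o(d)}$ with computable $\rho$.

\textup{(b)} Let $d\le\sigma$ and $\eps=\sigma^{-C}$. A learner for small neurons that makes $Q$ statistical queries with error $\tau$ needs $Q/\tau^2\ge\frac23\sigma^d-4^p\sigma^{2C}$.
\end{proposition}

\begin{proof}
(a) Take a \textsc{Multicolored Clique} instance with vertex set $[N]$ and $m$ colors. Let $d\coloneqq3m$ and $\sigma\coloneqq2N^2+1$. For a vertex $i$ of color $j$, let $z_i$ have the entries $(1,i,i^2)$ in the $j$-th triple of coordinates and zeros elsewhere. Put $\theta\coloneqq1/(2N\max(p,1))$. The data consists of the points $(2z_i,1)$ and of $\lceil N/\theta^p\rceil$ copies of $(z_i+z_{i'},0)$ for every \emph{bad} pair $i\ne i'$, meaning a non-adjacent or equally colored one.

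If $i_1,\dots,i_m$ is a multicolored clique, choose $w$ with $\ip w{2z_i}=1-2(i-i_j)^2$ for all $i$ of color $j$. Then $[\ip wx]_+$ has total loss $N-m$. Suppose there is no such clique, and consider the vertices at which a given neuron exceeds $\theta$. If there are fewer than $m$, the loss is at least $(1-\theta)^p(N-m+1)\ge N-m+\frac12$. Otherwise they include a bad pair. The neuron then exceeds $\theta$ at its midpoint, so the loss is at least $N$.

There are $n=\poly(N)$ data points. Learning their uniform distribution with $\eps=1/(4n)$ thus decides the instance in time $\rho'(m)N^{o(m)}$, contradicting randomized ETH~\cite{Cyg}.

(b) For $c\in\Z_\sigma^d$, let $x$ be uniform, $\E[u\mid x]=\cos(2\pi\ip cx/\sigma)$, and $y=uU$. The bias is at least $1/2$. Compare this with the reference distribution in which $u$ is a fair coin independent of $x$. For a query $g$, the two expectations differ by at most the absolute value of the Fourier coefficient at $c$ of $x\mapsto\frac12\E_U[g(x,U)-g(x,-U)]$.

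Fix the coins of the learner and answer with the reference value whenever this is allowed. By Parseval's identity, the run is the same for all but $Q/\tau^2$ values of $c$. By Lemma~\ref{lem:neuron} and Parseval's identity, its output is correct for at most $4^p/\eps^2$ values of $c$. Averaging over the coins proves the bound.
\end{proof}

\section{Sample-Efficient Algorithm for Correlating with a Character}

In this section we show how to predict a label as well as the best character does, without ever finding that character. The predictor may take large values, which will cause no harm in Section~\ref{sec:alg}.

\begin{proposition}\label{prop:weak}
Let $r\in[d]$ and $0<\gamma\le1/4$. There are an integer $R=(d\sigma/\gamma)^{O(r2^r)}$ and a randomized algorithm that draws at most $R$ examples from any distribution $\mathcal E$ on $X\times\{-1,1\}$ and outputs $G\colon X\to\{-R,0,R\}$ with
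\[
\E[u\,G(x)]\ge\bias(\mathcal E)-3\gamma.
\]
The expectation is over the run of the algorithm and a fresh example. The running time is $(2^rd\sigma/\gamma)^{O(d/r+r2^r)}$, and $G$ is a ReLU network of depth $O(r)$.
\end{proposition}

We begin with a version that needs many examples. It is the elimination procedure of~\cite{BKW,KMV}, carried out over the integers.

\begin{lemma}\label{lem:elim}
Let $r\in[d]$, let $\mathcal F$ be a distribution on $X_{\sigma'}\times\{-1,1\}$, and put $K\coloneqq(2^r\sigma')^{\lceil d/r\rceil}$. From $rm$ examples one can compute, in time $\poly(m,d,\log\sigma')$, a function $g\colon X_{\sigma'}\to\{-1,0,1\}$ with
\[
\E[u\,g(z)]\ge\bias(\mathcal F)^{2^r}-2^rK/m,
\]
where the expectation is over these examples and a fresh $(z,u)\sim\mathcal F$.
\end{lemma}

\begin{proof}
Split the coordinates into blocks $I_1,\dots,I_r$ of size at most $\lceil d/r\rceil$. We define maps $T_1,\dots,T_r$ on $\Z^d\times\{-1,0,1\}$ in turn. The $j$-th \emph{list} consists of $m$ fresh examples, to which $T_1,\dots,T_{j-1}$ have been applied. Let $T_j(z,u)\coloneqq(z-z',uu')$, where $(z',u')$ is the first entry of this list that agrees with $z$ on $I_j$. If there is no such entry, let $T_j(z,u)\coloneqq(0,0)$.

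Let $(z_j,u_j)$ be the image of a fresh example $(z,u)$ after $j$ maps. Then $z_j$ vanishes on $I_1\cup\dots\cup I_j$, and each of its coordinates lies in a fixed range of at most $2^j\sigma'$ integers. In particular $z_r=0$. Moreover $u_r=u\,g(z)$ for a function $g$ determined by the lists. We output $g$.

Let $\xi$ attain the bias, and let $\beta_j$ be the mean of $u_j\chi_\xi(z_j)$ given the first $j$ lists. Fix the first $j-1$ lists. The restriction of $z_{j-1}$ to $I_j$ takes at most $K$ values $\kappa$. Let $p_\kappa$ be the probability of $\kappa$, and let $\mu_\kappa$ be the conditional mean of $u_{j-1}\chi_\xi(z_{j-1})$ given $\kappa$. If the $j$-th list has an entry with restriction $\kappa$, then the first such entry has the same conditional distribution as the fresh example. As $\chi_\xi(z-z')=\chi_\xi(z)\overline{\chi_\xi(z')}$, the expectation of $\beta_j$ over the $j$-th list is
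\[
\sum_\kappa p_\kappa\big(1-(1-p_\kappa)^m\big)|\mu_\kappa|^2\;\ge\;\max\{0,\ |\beta_{j-1}|^2-K/m\}.
\]
The inequality uses Cauchy--Schwarz and $p_\kappa(1-p_\kappa)^m\le1/m$.

Hence $b_j\coloneqq\E\beta_j$ is real and nonnegative for $j\ge1$, and $b_j\ge|b_{j-1}|^2-K/m$. If $b\ge\max(0,b'-\eta)$ with $b'\in[0,1]$ and $\eta\ge0$, then $b^2\ge b'^2-2\eta$. So induction gives $b_j\ge|b_0|^{2^j}-(2^j-1)K/m$. Finally, $|b_0|=\bias(\mathcal F)$ and $b_r=\E[u\,g(z)]$.
\end{proof}

To save examples, we feed Lemma~\ref{lem:elim} with sums of examples from a small pool. These sums are not distributed like the original inputs, so the resulting function $g$ is not itself a useful predictor. It does, however, distinguish true labels from random ones on \emph{every} pool of points with a biased character, and a hybrid argument turns such a test into a predictor.

\begin{proof}[Proof of Proposition~\ref{prop:weak}]
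Put $t\coloneqq\lceil d/(r2^r)\rceil$ and $\alpha\coloneqq(\gamma/2)^{t2^r}$. Let $n$ be the least integer with
\begin{equation}\label{eq:n}
n\ge16t/\gamma^2\qquad\text{and}\qquad n^t\ge(t\sigma)^d\big(8/(\alpha\gamma)\big)^2,
\end{equation}
and let $R\coloneqq2nt$. Since $d/t\le r2^r$, the number $R$ is as small as claimed. Since $t2^r\le d/r+2^r$, we have $1/\alpha\le(2/\gamma)^{d/r+2^r}$.

\medskip\noindent\emph{The test.}
The input is a pool of $nt$ labeled points, split into $t$ groups of size $n$. Choose one member of each group uniformly at random, add the points, and multiply the labels. This defines a distribution $\mathcal F$ on $X_{t\sigma}\times\{-1,1\}$ that we can sample as often as we like. Apply Lemma~\ref{lem:elim} to it with $m\coloneqq\lceil2^{r+1}K/\alpha\rceil$, and let $\mu$ denote the expectation in that lemma. Then $\mu$ depends only on the pool, and
\[
\mu\ge\bias(\mathcal F)^{2^r}-\alpha/2.
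\]
Using $O(\alpha^{-2}\gamma^{-1})$ independent runs, we estimate $\mu$ with error less than $\alpha/8$, except with probability $\gamma/2$. The test accepts if the estimate is at least $3\alpha/8$.

Suppose that the pool is drawn from $\mathcal E$ and that $\bias(\mathcal E)\ge\gamma$ is attained by $\xi$. By Chebyshev's inequality and~\eqref{eq:n}, with probability at least $3/4$ the average of $u\chi_\xi(x)$ has absolute value at least $\gamma/2$ in every group. The mean of $u\chi_\xi(z)$ under $\mathcal F$ is the product of these averages. Thus $\bias(\mathcal F)\ge(\gamma/2)^t$ and $\mu\ge\alpha/2$. The test accepts with probability at least $3/4-\gamma/2\ge1/2$.

Suppose instead that the points are arbitrary and the labels are independent fair coins. For $z_0\in X_{t\sigma}$, let $p(z_0)\coloneqq\Pr_{\mathcal F}[z=z_0]$ and $Y(z_0)\coloneqq\E_{\mathcal F}[u\,\ind_{z=z_0}]$. Whichever function $g$ the lemma returns, its correlation with $u$ is at most $\sum_{z_0}|Y(z_0)|$. So this sum bounds $\mu$. The $n^t$ products of labels are orthonormal as functions of the coins, which gives $\E\,Y(z_0)^2=p(z_0)/n^t$. Therefore
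\[
\E\sum_{z_0}|Y(z_0)|\le n^{-t/2}\sum_{z_0}\sqrt{p(z_0)}\le\sqrt{(t\sigma)^d/n^t}\le\alpha\gamma/8.
\]
By Markov's inequality, $\Pr[\mu>\alpha/4]\le\gamma/2$. The test accepts with probability at most $\gamma$.

\medskip\noindent\emph{The predictor.}
Let $H_i$ be the acceptance probability when the pool is drawn from $\mathcal E$ and all labels after the $i$-th are replaced by fair coins. Choose $i\in[nt]$ and $b\in\{-1,1\}$ uniformly. Draw a pool as for $H_i$ and fix the coins of the test. Define $G(x)\coloneqq Rb$ if the test accepts after the $i$-th member of the pool is replaced by $(x,b)$, and $G(x)\coloneqq0$ otherwise.

Fix $i$ and let $(x,u)$ be a fresh example. Let $H^+$ and $H^-$ be the acceptance probabilities given $b=u$ and given $b=-u$. Then $H_i=H^+$ and $H_{i-1}=(H^++H^-)/2$. So the mean of $uG(x)$ given $i$ is $R(H^+-H^-)/2=R(H_i-H_{i-1})$. Averaging over $i$ yields
\[
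\E[u\,G(x)]=2(H_{nt}-H_0)\ge\ind_{\bias(\mathcal E)\ge\gamma}-2\gamma\ge\bias(\mathcal E)-3\gamma.
\]

\medskip\noindent\emph{The network.}
With the pool and the coins fixed, every sum used by the test is an affine function of $x$, and all intermediate values are integers. For an integer $z$ with $|z|\le Z$ and a bit $c$,
\begin{equation}\label{eq:gates}
\ind_{z\ge1}=[z]_+-[z-1]_+,\qquad cz=[z+Z(2c-1)]_+-Zc.
\end{equation}
Hence comparisons, conjunctions of unbounded fan-in, the selection of the first matching list entry, and products of two labels all take constant depth. The map $T_j$ can be applied in parallel to all later lists and to the test example, in all runs at once. A final comparison decides acceptance. The network has depth $O(r)$ and is built in time $\poly(R,m,1/\alpha,1/\gamma,d)$, which is within the claimed bound.
\end{proof}

\section{Algorithm with Exponent $d/\log d$ for Arbitrary Architectures}\label{sec:alg}

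In this section we pass from characters to networks. The loss need not be convex and the weights need not be bounded. We handle both issues by learning the superlevel sets of the unknown network instead of its values.

\begin{theorem}\label{thm:alg}
Let $r$ be an integer with $1\le r\le\max\{1,\frac12\log_2d\}$. Then $k$-\textsc{Learn}($\ell^p$) can be solved with $\rho(d,k)\,(\sigma/\eps)^{O(r2^r)}$ examples in time $\rho(d,k)\,(\sigma/\eps)^{O(d/r)}$, where $\rho$ is computable. The output is a ReLU network of depth $O(r)$. In particular, the problem can be solved with exponent $O(d/\log d)$.
\end{theorem}

We say that a function on $X$ has \emph{weight} at most $B$ if it equals a finite sum $\sum_ic_i\chi_{\xi_i}$ with $\sum_i|c_i|\le B$. Weights add under sums and multiply under products. A real function $g$ of weight at most $B$ satisfies $\E[u\,g(x)]\le B\cdot\bias(\mathcal E)$ for every $\mathcal E$.

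\begin{lemma}\label{lem:weight}
The indicator of any open or closed halfspace has weight at most $B_0=O(d\log(d\sigma))$. For a network $f$ with $k$ neurons and $t\in\R$, the indicator of $\{f\ge t\}$ has weight at most $2^kB_0^{k+1}$.
\end{lemma}

\begin{proof}
As $X$ is finite, there are $w$ and $b$ with $\ip wx+b\ge1$ at the grid points inside the halfspace and $\ip wx+b\le-1$ at the others. By Cramer's rule, we may take them integral with entries of absolute value at most $(d+1)!\,\sigma^{d+1}$. Then $|\ip wx+b|\le W\coloneqq(d+2)!\,\sigma^{d+2}$ on $X$.

Consider the indicator of $\{1,\dots,W\}$ in $\Z_{2W+1}$. Summing a geometric series bounds its $j$-th Fourier coefficient by $1/(2|j|)$ for $1\le|j|\le W$. The coefficients thus have absolute sum at most $B_0\coloneqq\lceil2+\ln W\rceil$. Substituting $\ip wx+b$ into the Fourier expansion proves the first statement.

Now prescribe for each neuron whether its argument is positive. Under this pattern, all arguments and the output become affine functions of $x$. The inputs that produce the pattern and satisfy $f\ge t$ therefore form an intersection of $k+1$ halfspaces. The set $\{f\ge t\}$ is the disjoint union of these $2^k$ intersections.
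\end{proof}

The remaining step is a form of agnostic boosting. We relabel examples as in~\cite{KK,Fel}, and we average scaled-up weak predictors as in~\cite{BCHM}.

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
We work with the normalized loss $2^{-p}|z-y|^p$, which lies in $[0,1]$ for $z\in[-1,1]$. We reach excess loss $10\eps$, which suffices after rescaling $\eps$. Fix any network $f$ with $k$ neurons; it is used only in the analysis.

\medskip\noindent\emph{Discretization.}
Choose $m=\poly(1/\eps)$ such that moving a prediction by at most $2/m$ within $[-1,1]$ changes the normalized loss by at most $\eps$. For $0\le j\le m$, let $t_j\coloneqq-1+2j/m$, and let $c_j(y)\in[0,1]$ be a rational approximation of $2^{-p}|t_j-y|^p$ with error at most $\eps$. Define $z^*_j(x)\coloneqq\ind_{f(x)\ge t_j}$ for $j\in[m]$, and $J^*\coloneqq\sum_jz_j^*$. Then $t_{J^*(x)}$ arises from $f(x)$ by clipping and rounding, so
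\begin{equation}\label{eq:round}
\E\,c_{J^*(x)}(y)\le2^{-p}L_\D(f)+2\eps.
\end{equation}
By Lemma~\ref{lem:weight}, every $z_j^*$ has weight at most $B\coloneqq2^kB_0^{k+1}$.

\medskip\noindent\emph{A convex relaxation.}
For $z\in\R^m$, set $z_0\coloneqq1$, $z_{m+1}\coloneqq0$, and $\pi_j\coloneqq z_j-z_{j+1}$ for $0\le j\le m$. Let $\tau\coloneqq\eps/(m+1)$ and $\varphi(v)\coloneqq\int_0^v\min\{1,[s]_+/\tau\}\,\mathrm ds$. Then $\varphi$ is convex and $[v]_+-\tau/2\le\varphi(v)\le[v]_+$. Define
\[
\psi(z,y)\coloneqq\sum_{j=0}^m\big(c_j(y)\,\pi_j+2\varphi(-\pi_j)\big).
\]
This function is convex in $z$, and its partial derivatives satisfy $|\partial_j\psi|\le3$. As $\varphi'$ is $(1/\tau)$-Lipschitz,
\begin{equation}\label{eq:smooth}
\psi(z+v,y)\le\psi(z,y)+\ip{\nabla\psi(z,y)}v+4(m+1)\|v\|_\infty^2/\tau.
\end{equation}
Moreover, $\psi(z^*(x),y)=c_{J^*(x)}(y)$.

Every vector $z$ can be rounded to a prediction at almost no cost. Let $\theta$ be uniform in $\left]0,1\right]$ and $J_\theta(z)\coloneqq|\{j\in[m]:z_j\ge\theta\}|$. The sequence $(\ind_{z_j\ge\theta})_{j=0}^{m+1}$ starts with $1$ and ends with $0$. Between positions $j$ and $j+1$, it rises with probability at most $[-\pi_j]_+$ and falls with probability at most $[\pi_j]_+$. If it never rises, then it falls exactly once, namely at $j=J_\theta(z)$. Consequently,
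\begin{equation}\label{eq:theta}
\E_\theta\,c_{J_\theta(z)}(y)\le\sum_j\big(c_j(y)[\pi_j]_++[-\pi_j]_+\big)\le\sum_j\big(c_j(y)\pi_j+2[-\pi_j]_+\big)\le\psi(z,y)+\eps.
\end{equation}

\medskip\noindent\emph{Minimizing the relaxation.}
For a function $z\colon X\to\R^m$, let $\Psi(z)\coloneqq\E_\D\,\psi(z(x),y)$. Put $\gamma\coloneqq\eps/(9mB)$ and take $R$ from Proposition~\ref{prop:weak}. Let $\eta$ be the largest power of $1/2$ that is at most $\eps\tau/(16(m+1)B^2R^2)$.

We start with $z\equiv0$ and repeat the following step. For each $j\in[m]$, relabel fresh examples $(x,y)$ by a random $u\in\{-1,1\}$ with mean $-\partial_j\psi(z(x),y)/3$. Call the resulting distribution $\mathcal E_j$, and compute $G_j$ from it by Proposition~\ref{prop:weak}. With $G\coloneqq(G_1,\dots,G_m)$, replace $z$ by
\[
z'\coloneqq(1-\eta)z+\eta BG.
\]
All values of $z$ remain in $[-BR,BR]^m$.

Conditioned on the current $z$, we have
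\[
\E[u\,BG_j(x)]\ge B\cdot\bias(\mathcal E_j)-3B\gamma\ge\E[u\,z_j^*(x)]-3B\gamma.
\]
Multiplying by $-3$ and summing over $j$ gives $\E\ip{\nabla\psi}{BG}\le\E\ip{\nabla\psi}{z^*}+\eps$, where the gradient is taken at $(z(x),y)$. Convexity gives $\E\ip{\nabla\psi}{z^*-z}\le\Psi(z^*)-\Psi(z)$. We apply~\eqref{eq:smooth} with $\|v\|_\infty\le2\eta BR$ and obtain
\[
\E\,\Psi(z')-\Psi(z^*)\le(1-\eta)\big(\Psi(z)-\Psi(z^*)\big)+2\eta\eps.
\]
Initially $\Psi(z)\le1$, and $\Psi(z^*)\ge0$. After $\lceil\eta^{-1}\ln(1/\eps)\rceil$ steps we therefore have $\E\,\Psi(z)\le\Psi(z^*)+3\eps$.

\medskip\noindent\emph{The output.}
Draw $\theta$ once and let $h(x)\coloneqq-1+\frac2mJ_\theta(z(x))$. By~\eqref{eq:theta} and~\eqref{eq:round}, the expected normalized loss of $h$ is at most
\[
\E\,\Psi(z)+2\eps\le2^{-p}L_\D(f)+7\eps.
\]
The algorithm does not depend on $f$, so the bound holds with $\opt_k(\D)\le1$ in place of $L_\D(f)$. By Markov's inequality, the normalized loss is at most $2^{-p}\opt_k(\D)+8\eps$ with probability at least $\eps/9$. We make $O(1/\eps)$ independent runs and estimate the loss of each result within $\eps$ on $\poly(1/\eps)$ fresh examples. The best result has excess loss at most $10\eps$ with probability at least $2/3$.

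Each $z_j$ is a linear combination of networks of depth $O(r)$. Its values have a common denominator $Q$, a power of two whose bit length is polynomial in the number of steps. Hence $\theta$ may be drawn from $\{1/Q,2/Q,\dots,1\}$ without changing the distribution of $h$. By~\eqref{eq:gates}, one more layer computes $h$.

It remains to count resources. Since $B$ is polylogarithmic in $\sigma$ for fixed $d$ and $k$, we have $B\le\rho_0(d,k)\,\sigma$ for a computable $\rho_0$. The number of examples and the number of calls to Proposition~\ref{prop:weak} are $\poly(B,R,1/\eps)$, which gives the bound on examples. The running time is polynomial in this number and in the time for one call. Its exponent is $O(d/r+r2^r)$, and $r2^r=O(d/r)$ in our range of $r$.
\end{proof}

The proofs of Theorems~\ref{thm:hard} and~\ref{thm:alg} also settle three related problems.

\begin{corollary}\label{cor}
Each of the following agnostic learning problems can be solved with exponent $O(d/\log d)$ and, under the Lattice Hypothesis, requires exponent $\Omega(d/\log d)$. In \textup{(a)} and \textup{(b)}, the exponent is that of $1/\eps$.
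\begin{enumerate}
\item[\textup{(a)}] Inputs lie in $[0,1]^d$, the loss is $\ell^p$, and we compete with the networks on $k\ge1$ neurons that are $1$-Lipschitz for the maximum norm.
\item[\textup{(b)}] Inputs lie in $[0,1]^d$, the loss is $\ell^2$, and we compete with all two-layer networks $\sum_j\pm[\ip{w_j}x+b_j]_+$, of any width, with $\sum_j(\|w_j\|_1+|b_j|)\le1$.
\item[\textup{(c)}] Inputs lie in $X$, labels lie in $\{-1,1\}$, the loss is the probability of misclassification, and we compete with all halfspaces.
\end{enumerate}
\end{corollary}

\begin{proof}
After dividing the inputs by $\sigma$, every small neuron belongs to the classes in (a) and (b). This gives their lower bounds. For (c), use the label $u$ itself in the proof of Theorem~\ref{thm:hard}. The function $g$ in the proof of Lemma~\ref{lem:neuron} is an average of halfspace indicators. So some halfspace classifier, possibly a constant one, has correlation at least $\sigma^{-6}/50$ with $u$. The learner's output then has correlation $\sigma^{-O(1)}$ with $u$ and takes the place of $\phi(h)$.

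For the upper bounds in (a) and (b), round the inputs to multiples of $1/(\sigma-1)$. A $1$-Lipschitz function that does at least as well as the zero function is bounded by $3$. Rounding thus changes its loss by $O(\sigma^{-\min(p,1)})$, and $\sigma=\poly(1/\eps)$ suffices. Now (a) follows from Theorem~\ref{thm:alg}.

In (b), the $j$-th neuron is, on the grid, a combination of halfspace indicators whose coefficients have absolute sum at most $\|w_j\|_1+|b_j|$. The whole network $f$ therefore has weight at most $B_0$. Run the minimization step above with a single coordinate and $z^*=f$. As $\psi$, use $(z-y)^2$ for $|z-y|\le2$ and $4|z-y|-4$ otherwise. This function is convex, is at most $(z-y)^2$, and has a bounded Lipschitz derivative. The analysis is unchanged up to constants. Clipping the result to $[-1,1]$ gives a predictor whose squared loss is at most $\Psi(z)$.

For (c), run the proof of Theorem~\ref{thm:alg} with $m=1$. Let $z_1^*$ be the indicator of the best halfspace, and let $c_0$ and $c_1$ be the losses of predicting $-1$ and $1$.
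\end{proof}

\section{Conclusion}

Exhaustive search is essentially optimal for training a prescribed small network, but not for predicting as well as that network. Larger and deeper outputs lower the exponent to $O(d/\log d)$, and under the Lattice Hypothesis no choice of predictor lowers it by more than a further constant factor. Our algorithms are far from practical. Still, by Proposition~\ref{prop:restricted}, no method that sees the data only through approximate averages, such as approximate gradients, can match them. The following questions remain open.

\begin{itemize}
\item Our upper bound needs either inputs of bounded precision or a Lipschitz bound. What is the optimal exponent of $1/\eps$ for halfspaces under arbitrary distributions on $\R^d$?
\item With $\rho(d,k)(\sigma/\eps)^c$ examples, for a large constant $c$, we achieve exponent $O(d/\log c)$. Is this trade-off optimal? Theorem~\ref{thm:hard} only gives $\Omega(d/\log d)$.
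\item Can the lower bound, with an arbitrary factor $\rho(d)$, be derived from the classical hardness of lattice problems?
\item Can exponent $o(d)$ be achieved by a learner that outputs a two-layer network?
\end{itemize}

\end{document}
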